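# Semidiscrete Couplings Can Make Flow Models Exponentially Smaller, Assuming Strong Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching fits a velocity field to segments that join noise to data. The endpoints can be paired independently (I-FM), by optimal transport within minibatches (OT-FM), or by semidiscrete optimal transport to the whole dataset (SD-FM). Optimal pairings are usually motivated by the integration steps they save. We show that the pairing can also decide whether a small network can represent the flow at all. Assuming exponentially secure local pseudorandom generators, we construct, for every $\delta\in(0,1)$, weighted datasets of $N=e^{\Theta(d)}$ points in $\mathbb R^d$ on which a network of size $\mathrm{poly}(d)$ fits SD-FM with vanishing loss and samples in one step. On the same datasets, for some $c>0$, every network of size at most $N^c$ has excess loss at least $cd$ under I-FM, and under OT-FM with any batch size up to $N^{1-\delta}$ and any entropic regularization. Assuming only one-way functions secure against polynomial-size circuits, we also separate sample quality at an inverse-polynomial scale. There, SD-FM samples accurately, while the stochastic sampler of every bounded, polynomial-size, near-optimal I-FM network misses the dataset.

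## 1 Introduction

A flow model generates data by integrating a learned velocity field, starting from Gaussian noise. Flow matching (Lipman et al., 2023; Albergo et al., 2023) learns this field by least squares. It draws noise $X$ and a data point $Y$, and asks a network to predict $Y-X$ from a point on the segment between them. The joint law of $(X,Y)$ is a design choice.

**Three couplings.** I-FM draws $X$ and $Y$ independently. OT-FM (Pooladian et al., 2023; Tong et al., 2024) matches $B$ noise vectors to $B$ data points by optimal transport (OT), and improves slowly as $B$ grows (Zhang et al., 2025). SD-FM (Mousavi-Hosseini et al., 2025) solves one OT problem between the Gaussian and all $N$ data points. Its authors report gains over both alternatives. On ImageNet, some of the gain over I-FM remains even with an accurate ODE solver.

**What does a coupling buy?** The standard answer is straighter paths, which need fewer integration steps. If that were the whole answer, I-FM could always catch up by taking more steps. But the coupling also determines the function that the network must compute. We ask whether the semidiscrete coupling can make this function much simpler, and whether minibatches can do the same.

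**Our results.** After the background in Section 2, we proceed as follows.

- Section 3 turns any efficiently computable function into a weighted dataset whose semidiscrete OT map is computed, with high probability, by a small circuit. This needs no hardness assumption.
- Section 4 assumes exponentially secure local pseudorandom generators. It gives datasets on which SD-FM needs $\mathrm{polylog}(N)$ gates, while I-FM and OT-FM need $N^{\Omega(1)}$ gates to reach a fixed small excess loss per dimension. The bound holds for batches as large as $N^{1-\delta}$.
- Section 5 assumes only one-way functions. It gives datasets on which every bounded, polynomial-size network with near-optimal I-FM loss produces wrong samples under a stochastic sampler, at an inverse-polynomial scale that SD-FM resolves in one step.

## 2 Background and related work

**Flow matching.** Let $\gamma=\mathcal N(0,I_d)$ and let $\nu$ be a *weighted dataset*, that is, a probability measure on $N$ points. For a coupling $\pi$ of $\gamma$ and $\nu$, take $(X,Y)\sim\pi$ and $X_t=(1-t)X+tY$. The loss of a field $v$ at time $t$ is
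$$\mathcal L_t^\pi(v)=\mathbb E|Y-X-v_t(X_t)|^2 .$$
It is minimized by $v_t^\pi(x)=\mathbb E[Y-X\mid X_t=x]$, and the *excess loss* is
$$\mathcal E_t^\pi(v)=\mathbb E|v_t(X_t)-v_t^\pi(X_t)|^2 .$$
Without the subscript, $\mathcal L^\pi$ and $\mathcal E^\pi$ denote integrals over $t\in[0,1]$. One Euler step outputs $X+v_0(X)$, whose law is within squared Wasserstein distance $\mathcal L_0^\pi(v)$ of $\nu$.

**Couplings.** I-FM uses $\gamma\otimes\nu$. SD-FM uses the unregularized maximizer of $\mathbb E\langle X,Y\rangle$. OT-FM, with batch size $B$ and regularization $\varepsilon\ge0$, draws independent samples $X^1,\dots,X^B\sim\gamma$ and $Y^1,\dots,Y^B\sim\nu$. It chooses a nonnegative matrix $P$, with row and column sums $1/B$, that maximizes
$$\sum_{k,l}P_{kl}\langle X^k,Y^l\rangle-\varepsilon\,\mathrm{KL}(P\,\|\,\mathrm{Unif}).\tag{2.1}$$
Its coupling is the law of $(X^k,Y^l)$ for $(k,l)\sim P$, averaged over batches. Boïté et al. (2026) study this coupling as $B$ grows, and Zhang et al. (2025) bound its conditional variance from below.

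**Networks.** A *network of size $S$* is a Boolean circuit with $S$ gates, counting inputs and outputs. It reads fixed-point truncations of $(t,x)$ and returns a fixed-point vector. Up to polynomial overhead, this covers every architecture evaluated in finite precision, however it was trained.

**Hardness of denoising.** The I-FM velocity is an affine function of the Gaussian denoiser, which can be hard to compute even when sampling is easy (Ghio et al., 2024; Montanari and Vu, 2025). Under a conjecture on sparse matrix estimation, Montanari and Vu show that some near-optimal efficient drifts sample badly. They extend this to all such drifts that are sufficiently Lipschitz and behave optimally on pure noise. Dogariu and Bruna (2026) prove width lower bounds for shallow diffusion drifts. We need in addition a target whose quadratic-cost OT map is easy, and a lower bound that survives minibatch matching.

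**Hardness of transport.** Known results point the other way. Semidiscrete OT is #P-hard in general (Taşkesen et al., 2023), and optimal maps can be statistically harder to estimate than other transport maps (Balakrishnan, 2026). We know of no earlier superpolynomial advantage of the OT coupling over the independent or minibatch couplings.

**Borrowed ideas.** Gupta et al. (2024) store the output of a one-way function in the phase of a fine grid. They place the seed at a larger scale than the grid, which makes scores easy. We use a phase encoding too, with the scales reversed. Our dataset is a perturb-and-MAP model (Papandreou and Yuille, 2011). That separated scales make OT nearly triangular is due to Carlier et al. (2010). Solving small components by exhaustive search follows Beck (1991). Our minibatch analysis uses random coding in the manner of Cuff (2013) and Saldi et al. (2015).

**Pseudorandomness.** A function is *$D$-local* if each output depends on at most $D$ inputs and each input affects at most $D$ outputs. A function of $n$ bits is *$\kappa$-secure* if no circuit of size $e^{\kappa n}$ distinguishes its value at a uniform input from a uniform string with advantage above $e^{-\kappa n}$.

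**Assumption 1.** There are constants $D_0$ and $\kappa_0>0$ such that, for all large $n$, some $D_0$-local map $\{0,1\}^n\to\{0,1\}^{2n}$ is $\kappa_0$-secure.

The standard candidate applies a fixed predicate along an expander (Goldreich, 2000). See Applebaum (2017) for exponentially secure local generators.

## 3 A dataset with an easy semidiscrete map

**Construction.** Let $F:\{\pm1\}^n\to\mathbb Z_q^m$ be $D$-local. Choose an integer $Q\ge3$ and $0<p\le(eD)^{-2}$ such that
$$a:=\frac{12D^2}{pQ^2}\le1 .\tag{3.1}$$
Identify $\mathbb R^2$ with $\mathbb C$, and split the regular $qQ$-gon into $q$ regular $Q$-gons,
$$\Pi_\lambda=\{e^{2\pi\mathrm i k/(qQ)}:k\equiv\lambda \bmod q\},\qquad\lambda\in\mathbb Z_q .$$
We call $\lambda$ the *label* of these vertices. In dimension $d=2m+n$, define
$$\mathcal D=\{(w,au):u\in\{\pm1\}^n,\ w_j\in\Pi_{F(u)_j}\text{ for all }j\le m\}.$$
This set has $N=2^nQ^m$ points, all of the same norm. Give each point the Gaussian mass of its cell:
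$$T(x)=\arg\max_{y\in\mathcal D}\langle x,y\rangle,\qquad \nu=T_\#\gamma .$$
Since $T$ maximizes the inner product pointwise, $(X,T(X))$ is the unique optimal coupling, and the zero vector is an optimal dual potential. We write $X=(Z,\xi)\in\mathbb C^m\times\mathbb R^n$ and $Y=(W,aU)$, and call $U$ the *seed*.

**Two scales.** Changing a label moves a vertex by at least order $1/(qQ)$. Yet it changes the best inner product in that plane by only order $1/Q^2$, because the circle is flat to first order at the maximizer. We place $a$ between these scales. Transport then essentially chooses the seed first and evaluates $F$. A denoiser must settle the labels while the seed is still buried in noise.

**Lemma 2.** *Under $\nu$, given $U$, the $W_j$ are independent and uniform on $\Pi_{F(U)_j}$. For every $u$,*
$$1-pn\le2^n\,\mathbb P(U=u)\le e^{pn}.$$

**Proposition 3.** *Let $F$ have a circuit of size $S_F$, and let $d$ be large.*

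*(a) For $e^{-d}\le\eta<1$, there is a network $v$ of size $\mathrm{poly}(d,qQ,S_F,1/\eta)$ with $|v|\le d$, $\mathcal L^{\rm SD}(v)\le\eta$ and $\mathcal L_0^{\rm SD}(v)\le\eta$.*

*(b) Fix $D,q,Q,p$ and $\eta>0$. From $\mathrm{poly}(d)$ independent SD-FM pairs, without knowing $F$, one can compute a polynomial map $\widehat T$ with $\mathbb E|\widehat T(X)-T(X)|^2\le\eta d$ in $\mathrm{poly}(d)$ arithmetic operations.*

The proofs are in Appendix A.1. Most seed bits equal the sign of their noise coordinate, and the others form small clusters that can be optimized separately.

## 4 SD-FM *vs.* OT-FM *vs.* I-FM

**Theorem 4.** *Suppose Assumption 1 holds, and let $\delta\in(0,1)$. There are $c>0$ and, for arbitrarily large $d$, weighted datasets of $N=e^{\Theta(d)}$ points in $[-1,1]^d$, with coordinates in a finite set independent of $d$, such that the following hold.*

1. *For $e^{-d}\le\eta<1$, a network of size $\mathrm{poly}(d/\eta)$ has SD-FM loss at most $\eta$. One Euler step of this network samples $\nu$ with squared Wasserstein error at most $\eta$.*
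2. *For each fixed $\eta>0$, a one-step generator with expected squared Wasserstein error at most $\eta d$ can be learned from $\mathrm{poly}(d)$ SD-FM pairs in $\mathrm{poly}(d)$ operations.*
3. *Let $\pi$ be the I-FM coupling, or an OT-FM coupling with $B\le N^{1-\delta}$ and any $\varepsilon\ge0$. Every network $v$ of size at most $N^c$ has $\mathcal E^\pi(v)\ge cd$.*

*For I-FM, these networks also have $\mathcal E_t^\pi(v)\ge c_0d$ throughout an interval of times independent of $d$, where $c_0>0$ is an absolute constant.*

**Reference laws.** A batch of size $N^{1-\delta}$ makes $X$ and $Y$ strongly dependent, so OT-FM cannot be treated as a small perturbation of I-FM. We compare it with an explicit law instead.

Let $I_0(x)=\frac1{2\pi}\int_{-\pi}^{\pi} e^{x\cos\theta}\,\mathrm d\theta$. For $\beta\ge0$, let $\pi_\beta$ have density
$$\frac{\mathrm d\pi_\beta}{\mathrm d(\gamma\otimes\nu)}=\prod_{j=1}^m\frac{e^{\beta\langle Z_j,W_j\rangle}}{I_0(\beta|Z_j|)} .\tag{4.1}$$
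Under $\pi_\beta$, we have $Y\sim\nu$, each $Z_j$ is tilted toward $W_j$, and $\xi$ is independent of the rest. The first marginal need not be $\gamma$. The case $\beta=0$ is I-FM.

The next result says that every coupling close to some $\pi_\beta$ has a hard velocity field on a window of times.

**Proposition 5.** *There are absolute constants $q$ (a power of two), $L\in\mathbb N$ and $C_0,c_0,c_1>0$ with the following property. Fix $\kappa\in(0,1]$, put $\zeta=c_1\kappa$, and fix $D,Q$ and $p\le\zeta$. Let $n$ be large, let $m=Ln$, and let $F$ be $D$-local and $\kappa$-secure. Suppose that a coupling $\pi$ of $\gamma$ and $\nu$, and numbers $\beta\ge0$ and $s$, satisfy*
$$\mathrm{KL}(\pi\|\pi_\beta)\le\zeta n,\qquad \frac a\zeta\le s\le\frac14,\qquad C_0\le\frac{qQs}{\sqrt{1+\beta}}\le2C_0 .$$
*Then every network $v$ of size at most $e^{\zeta n}$ has $\mathcal E^\pi_{1-s}(v)\ge c_0d/(1+\beta)$.*

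At these times the ideal denoiser can correct most labels, because only $2^n$ label vectors are possible. A small network cannot use this fact without breaking the generator.

**Proposition 6.** *Fix $\delta\in(0,1)$, $\zeta>0$ and $q,L,D,p$, and let $m=Ln$. If $Q$ is large enough, and then $n$ is large enough, the following holds for every $D$-local $F$. Each OT-FM coupling $\pi$ with $B\le N^{1-\delta}$ and $\varepsilon\ge0$ satisfies $\mathrm{KL}(\pi\|\pi_\beta)\le\zeta n$ for some $\beta\le CQ^{2-2\delta}$, where $C$ is absolute.*

A batch supplies at most $\log B$ nats of dependence between noise and data. The proposition shows that OT spends nearly all of them aligning angles, and almost none on the seed. Appendices A.2 and A.3 prove both propositions and the theorem.

## 5 From loss to sample quality

A large excess loss does not by itself imply bad samples. For I-FM we can close this gap for the stochastic sampler
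$$\mathrm d\widehat X_t=\big((1+t)v_t(\widehat X_t)-\widehat X_t\big)\mathrm dt+\sqrt{2(1-t)}\,\mathrm d\mathsf B_t,\qquad\widehat X_0\sim\gamma,\tag{5.1}$$
where $\mathsf B$ is a Brownian motion. By Tweedie's formula, the score of the I-FM path is $(tv_t(x)-x)/(1-t)$ when $v$ is exact. In that case (5.1) has the same marginals as $X_t$ (Albergo et al., 2023).

Call a network *bounded* if $|v|\le d$. This is a mild restriction, since the regression targets have norm of order $\sqrt d$. Call a bounded network *$(S_0,\eta)$-optimal* if no bounded network with at most $S_0$ more gates lowers its I-FM loss by more than $\eta$.

**Theorem 7.** *Suppose there are one-way functions secure against polynomial-size circuits. Then there are weighted datasets in arbitrarily large dimension $d$, an inverse-polynomial scale $\sigma=\sigma(d)$, and a polynomial $S_0$ such that the following hold.*

1. *Conclusion 1 of Theorem 4 holds, with a bounded network.*
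2. *For every sequence of bounded, polynomial-size, $(S_0,\sigma^2)$-optimal networks, the output $\widehat X_1$ of (5.1) is at distance at least $\sigma/2$ from every data point, with probability $1-o(1)$.*

No Lipschitz condition is needed. The sampler is integrated exactly, so the error does not come from discretization. The proof is in Appendix A.4.

### Limitations and Discussion

The lower bounds rest on cryptographic assumptions. The datasets are constructed for the purpose, have nonuniform weights, and are exponentially large in the dimension. The constants are far from practical. We do not claim that this mechanism explains results on images, or that SD-FM is easier on every dataset.

Theorem 4 bounds the excess loss. Theorem 7 concerns samples, but only for I-FM, for the sampler (5.1), and at an inverse-polynomial scale. We have not proved a sampling lower bound for ODE solvers or for OT-FM.

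### Conclusion

Under Assumption 1, the choice of coupling can change the size of the network needed to fit a flow by an exponential factor. On our datasets, minibatch OT does not recover the advantage of the semidiscrete coupling at any batch size up to $N^{1-\delta}$.

## A Omitted Proofs

Throughout, $s=1-t$ and $X_t=(Z^t,\xi^t)$. The letter $C$ denotes absolute constants. We use two standard entropy inequalities, valid for any function $f$ and event $E$:
$$\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f,\qquad \mu(E)\le\frac{\mathrm{KL}(\mu\|\mu')+\log2}{\log(1/\mu'(E))}.\tag{A.1}$$

### A.1 Properties of the semidiscrete map

**Proof of Lemma 2.** Rotating one plane by $2\pi/Q$ preserves $\gamma$, $\mathcal D$ and the seed of $T(X)$. These rotations act transitively on the points with a given seed, which proves the first claim.

Put $h_\lambda(z)=\max_{w\in\Pi_\lambda}\langle z,w\rangle$. The seed of $T(X)$ maximizes
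$$\Phi_X(u)=a\langle\xi,u\rangle+\sum_jh_{F(u)_j}(Z_j).$$
Since $|z|\cos(\pi/Q)\le h_\lambda(z)\le|z|$, changing a label changes $h_\lambda(z)$ by at most $5|z|/Q^2$. Let $\partial i$ be the set of outputs affected by input $i$. Flipping bit $i$ cannot improve the maximizer, so
$$U_i\xi_i\le0\quad\Longrightarrow\quad a|\xi_i|\le\tfrac52Q^{-2}\sum_{j\in\partial i}|Z_j| .\tag{A.2}$$

Call $i$ *weak* if $a|\xi_i|\le10Q^{-2}\sum_{j\in\partial i}|Z_j|$. If $i$ is not weak, then $U_i=\operatorname{sign}\xi_i$. Given $Z$, the inputs are weak independently, with probabilities at most
$$\theta_i=\frac8{aQ^2}\sum_{j\in\partial i}|Z_j| .$$

For a set $J$ of inputs, $\prod_{i\in J}\theta_i$ expands into at most $D^{|J|}$ monomials of degree $|J|$ in the $|Z_j|$. Each exponent is at most $D$, and $\mathbb E|Z_j|^k\le(2D)^{k/2}$ for $k\le D$. By (3.1),
$$\mathbb P(\text{all of }J\text{ is weak})\le\mathbb E\prod_{i\in J}\theta_i\le\Big(\frac{8D\sqrt{2D}}{aQ^2}\Big)^{|J|}\le p^{|J|}.\tag{A.3}$$

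The event $U=u$ requires each $i$ to be weak or to satisfy $u_i\xi_i>0$. It is guaranteed if each $i$ is not weak and satisfies $u_i\xi_i>0$. Hence
$$1-\sum_i\theta_i\le2^n\,\mathbb P(U=u\mid Z)\le\prod_i(1+\theta_i).$$
Taking expectations and using (A.3) proves the second claim. ∎

**Proof of Proposition 3.** Join two inputs if they affect a common output. This graph has degree at most $D^2$, so each vertex lies in at most $(eD^2)^k$ connected sets of size $k$. By (A.3),
$$\mathbb P(i\text{ lies in a weak component of size at least }k)\le(eD^2p)^k\le e^{-k}.\tag{A.4}$$

*(a)* We recover $Y=T(X)$ from $(t,X_t)$. All data points have the same norm, so for $y\in\mathcal D$,
$$\langle X_t,Y-y\rangle=s\langle X,Y-y\rangle+\tfrac t2|Y-y|^2 .\tag{A.5}$$
Thus $T(X_t)=Y$, and $U$ maximizes $\Phi_{X_t}$.

The angle between $Z_j$ and $W_j$ is at most $\pi/3$, so $s|Z_j|/2\le|Z^t_j|-t\le s|Z_j|$. Define
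$$b_i=Q^{-2}\sum_{j\in\partial i}(|Z_j^t|-t),\qquad J_t=\{i:\partial i\ne\emptyset,\ a|\xi_i^t|\le7b_i\}.$$
Almost surely, two implications hold.

- If $U_i\xi_i^t\le0$, then $U_i\xi_i\le0$ and $|\xi^t_i|\le s|\xi_i|$. By (A.2), $\partial i\neq\emptyset$ and $a|\xi_i^t|\le5b_i$, so $i\in J_t$.
- If $i$ is not weak, then $|\xi_i^t|\ge s|\xi_i|$. Hence $a|\xi^t_i|>10b_i$, so $i\notin J_t$.

Therefore $J_t$ contains only weak inputs, and $U_i=\operatorname{sign}\xi_i^t$ outside $J_t$. With those bits fixed, $\Phi_{X_t}$ is a sum of functions of the separate components of $J_t$. Exhaustive search in each component finds $U$, and then $W$.

It remains to control size and precision. Let $\eta'=(\eta/(Cd^2))^2$. Outside an event of probability $O(\eta')$ that does not depend on $t$:

- every weak component has fewer than $\lceil\log(n/\eta')\rceil$ elements, by (A.4);
- $|X|\le d/2$ and $\min_j|Z_j|\ge\eta'/m$;
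- the two largest values of $\langle X,y\rangle$ differ by at least $\eta'a/(qQN^2)$.

The last item follows from a union bound, since distinct data points are at least $a/(qQ)$ apart.

On this event, the searches have polynomial size. For $s\ge\eta'$, polynomially many digits suffice to find $Y$. Indeed, the gaps between $5$, $7$ and $10$ absorb rounding in the definition of $J_t$, and (A.5) preserves the margin of the maximizer.

The circuit outputs $(Y-X_t)/s=Y-X$ to accuracy $\eta'$. It outputs zero if a search is too large or the result has norm above $d$. The exceptional event and the times with $s<\eta'$ contribute $O(d^2\sqrt{\eta'})$ to the loss. For large $C$, both $\mathcal L^{\rm SD}$ and $\mathcal L_0^{\rm SD}$ are at most $\eta$.

*(b)* At $t=0$, optimize the weak components of size less than $k$, and set the bits in larger components to $1$. Call the resulting map $T_k$. By (A.4), each coordinate of $T_k$ differs from that of $T$ with probability at most $De^{-k}$.

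Each coordinate of $T_k$ is a bounded function of boundedly many coordinates of $X$. Up to renaming variables, only finitely many such functions occur, whatever $d$ and $F$ are. Choose $k$ large and truncate their Hermite expansions. This gives a degree $r$, independent of $d$, such that $T$ is within mean squared error $\eta d/2$ of its projection onto polynomials of degree at most $r$.

Following Linial et al. (1993), estimate each of the at most $(d+1)^r$ vector Hermite coefficients by an average over $K$ pairs. Since $|Y|^2\le d$, each estimate has mean squared error at most $d/K$. Take $K=\lceil2(d+1)^r/\eta\rceil$. ∎

### A.2 Hardness near a reference law

Under $\pi_\beta$ we can write $Z_j=W_jA_j$, where the $A_j$ are i.i.d. and independent of $Y$. Their density is
$$f_\beta(z)=\frac{e^{-|z|^2/2+\beta\operatorname{Re}z}}{2\pi I_0(\beta|z|)} .$$
Hence $Z_j^t=W_jV_j$ with $V_j=t+sA_j$. Write $A=Re^{\mathrm i\Theta}$, with $|\Theta|\le\pi$. For every $\beta$, the radius $R$ is distributed as the norm of a planar standard Gaussian. Put
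$$\tau=s/\sqrt{1+\beta}.$$
The next lemma shows that $\tau$ is the scale of the angular noise.

**Lemma 8.** *There is an absolute $C_1\ge1$ such that, for all $\beta\ge0$, $0<s\le1/4$ and $\phi\in\mathbb R$,*
$$\mathbb E\exp\frac{|\arg V|}{C_1\tau}\le2,\qquad \mathrm{TV}(V,e^{\mathrm i\phi}V)\le\frac{C_1|\phi|}\tau .$$

**Proof.** Given $R$, the angle $\Theta$ has density proportional to $e^{-\beta R(1-\cos\theta)}$. Using $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ and rescaling the integral gives
$$\mathbb E\big[e^{\beta R\Theta^2/\pi^2}\mid R\big]\le\pi/\sqrt2 .\tag{A.6}$$

If $\operatorname{Re}V\ge1/2$, then $|\arg V|\le2sR|\Theta|$. Otherwise $sR>1/4$ and $|\Theta|>\pi/2$. In both cases $|\arg V|\le8sR|\Theta|$. Thus
$$|\arg V|/\tau\le8(1+\sqrt\beta)R|\Theta|\le(8\pi+4)R+4\beta R\Theta^2,$$
and (A.6) gives the first claim.

For the second claim, the derivative in $\phi$ of the density of $e^{\mathrm i\phi}V$ has $L^1$ norm $s^{-1}\mathbb E|\langle\mathrm iV,\nabla\log f_\beta(A)\rangle|$. We have $\mathrm iV=t\mathrm i+s\mathrm iA$, and
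$$\langle\mathrm i,\nabla\log f_\beta(A)\rangle=-\Big(R+\beta\frac{I_0'}{I_0}(\beta R)\Big)\sin\Theta,\qquad\langle\mathrm iA,\nabla\log f_\beta(A)\rangle=-\beta R\sin\Theta .$$
Here $0\le I_0'/I_0\le1$, and (A.6) gives $\beta\,\mathbb E[|\Theta|\mid R]\le C\sqrt{\beta/R}$. The $L^1$ norm is therefore at most $C(1+\sqrt\beta)/s$. Integrate in $\phi$. ∎

**Proof of Proposition 5.** Put $\alpha=1/(320000\,C_1)$ and $C_0=2/\alpha$. The hypothesis reads $C_0\le qQ\tau\le2C_0$. For $w\in\mathbb C^m$, write $\|w\|_1=\sum_j|w_j|$. Let $\widehat W$ be the $\mathbb C^m$ part of $X_t+s\,v_t(X_t)$. This is the network's estimate of $W$.

*Step 1: with uniform labels, no estimator is accurate.* Consider one plane, with $W$ uniform on the $qQ$-gon, and any estimator $g(WV)$. Since $2\pi/(qQ)\le4\alpha\tau$, some multiple $\psi$ of $2\pi/(qQ)$ lies in $[4\alpha\tau,8\alpha\tau]$. The events
$$E_l=\{|g(WV)-e^{\mathrm il\psi}W|\le\alpha\tau\},\qquad0\le l<200,$$
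are disjoint, because their centers are at least $2\psi/\pi>2\alpha\tau$ apart. Replacing $W$ by $e^{-\mathrm il\psi}W$ and applying Lemma 8 gives
$$\mathbb P(E_l)\ge\mathbb P(E_0)-1600C_1\alpha=\mathbb P(E_0)-1/200 .$$
Hence $\mathbb P(E_0)\le1/100$. Equivalently, the largest posterior mass of a disk of radius $\alpha\tau$ has expectation at most $1/100$.

Now take $m$ independent planes, and allow independent side information. The posterior is a product. Any estimator is therefore within $\alpha\tau$ in all of $k$ given planes with probability at most $100^{-k}$. A union bound gives
$$\mathbb P\big(\|\widehat W-W\|_1<\alpha\tau m/2\big)\le2^m100^{-m/2}=5^{-m}.\tag{A.7}$$

*Step 2: under $\pi$, small networks are not accurate.* Define an auxiliary law $\mu$ of $(Y,X_t)$ as follows. The seed $U$ is uniform, the $W_j$ are independent and uniform on $\Pi_{F(U)_j}$, and $Z^t_j=W_jV_j$. The coordinate $\xi^t\sim\mathcal N(0,s^2I_n)$ is independent of these. Let
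$$E=\{\|\widehat W-W\|_1\le\alpha\tau m/4\}.$$

Consider a test that receives labels $\lambda\in\mathbb Z_q^m$, generates $W$ and $X_t$ in this way, and runs the network. It accepts on $E$, and rejects when $\|\widehat W-W\|_1\ge\alpha\tau m/2$.

By averaging, its random draws can be fixed without reducing its advantage. Each input coordinate of the network then takes at most $q$ values, which can be tabulated. The gap between the two thresholds allows rounded arithmetic. The test is thus a circuit of size polynomial in $d$ and $e^{\zeta n}$, which is at most $e^{\kappa n}$ when $c_1$ is small. Security and (A.7) give
$$\mu(E)\le5^{-m}+e^{-\kappa n}\le2e^{-\kappa n}.$$

Regard $\pi$ and $\pi_\beta$ as laws of $(Y,X_t)$. Let $\nu_U$ be the law of the seed, and write $\xi^t=s\xi+taU$. Then
$$\log\frac{\mathrm d\pi_\beta}{\mathrm d\mu}=\log\big(2^n\nu_U(U)\big)+\frac{ta}s\langle\xi,U\rangle+\frac{t^2a^2n}{2s^2}.$$
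Under $\pi$ the vector $\xi$ is standard Gaussian, so $\mathbb E_\pi\langle\xi,U\rangle\le n$. With Lemma 2 and the hypotheses, this gives $\mathrm{KL}(\pi\|\mu)\le4\zeta n$. If $c_1\le1/10$ and $n$ is large, (A.1) yields $\pi(E)\le1/2$. Therefore
$$\mathbb E_\pi\|\widehat W-W\|_1\ge\alpha\tau m/8.\tag{A.8}$$

*Step 3: an unrestricted estimator is accurate.* Put $\lambda=F(U)$ and $\phi_j=\arg(Z^t_j/W_j)$. Under $\pi_\beta$, the $\phi_j$ are i.i.d., symmetric and independent of $Y$. For large $q$, Lemma 8 gives $Q\,\mathbb E|\phi_j|\le2C_0C_1/q\le1/2$. Hence $\mathbb E\cos(Q\phi_j)\ge1/2$.

Let $\lambda^*$ maximize, over $\lambda'$ in the range of $F$, the score
$$\sum_j\cos\big(Q\arg Z_j^t-2\pi\lambda_j'/q\big)=\sum_j\cos\big(Q\phi_j+2\pi(\lambda_j-\lambda'_j)/q\big).$$
Suppose $\lambda'$ differs from $\lambda$ in $k$ places. The score of $\lambda$ minus that of $\lambda'$ is then a sum of $k$ independent terms in $[-2,2]$, each of mean at least $4/q^2$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-2k/q^4}$.

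There are at most $2^n$ candidates. So $\lambda^*$ has at least $q^4n$ errors with $\pi_\beta$-probability at most $e^{-n}$. By (A.1), this event has $\pi$-probability at most $2\zeta$ for large $n$.

Let $W_j^*$ be the vertex of $\Pi_{\lambda_j^*}$ closest in angle to $Z^t_j$. Then
$$|W^*_j-W_j|\le2|\phi_j|\,\mathbf 1\{|\phi_j|\ge\pi/Q\}+\frac{2\pi}Q\mathbf 1\{\lambda_j^*\ne\lambda_j\}.$$
Put $H_j=|\phi_j|\mathbf 1\{|\phi_j|\ge\pi/Q\}/(2C_1\tau)$. Lemma 8 gives
$$\mathbb E_{\pi_\beta}e^{H_j}\le1+\omega_q,\qquad \omega_q:=2e^{-\pi q/(4C_0C_1)}.$$
By (A.1), $\mathbb E_\pi\sum_jH_j\le\zeta n+m\omega_q$. Since $1/Q\le q\tau/C_0$,
$$\mathbb E_\pi\|W^*-W\|_1\le\tau m\Big[4C_1(\zeta+\omega_q)+\frac{2\pi q}{C_0}\Big(\frac{q^4}L+2\zeta\Big)\Big].$$
Choose $q$ large, then $L$ large, then $c_1$ small. The right side is then at most $\alpha\tau m/32$.

*Step 4: conclusion.* Let $\overline W=\mathbb E_\pi[W\mid X_t]$. Since $W^*$ is a function of $X_t$, Jensen's inequality and the triangle inequality give
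$$\mathbb E_\pi\|\overline W-W\|_1\le2\,\mathbb E_\pi\|W^*-W\|_1\le\alpha\tau m/16 .$$
With (A.8), we get $\mathbb E_\pi\|\widehat W-\overline W\|_1\ge\alpha\tau m/16$. Now $\overline W$ is the $\mathbb C^m$ part of $X_t+s\,v_t^\pi(X_t)$. By Cauchy–Schwarz,
$$\mathcal E^\pi_t(v)\ge\frac{\mathbb E_\pi|\widehat W-\overline W|^2}{s^2}\ge\frac{\alpha^2m}{256(1+\beta)}.$$
As $d\le3m$, we may take $c_0=\alpha^2/768$. ∎

### A.3 Minibatch couplings

**Proof of Proposition 6.** All $o(\cdot)$ terms refer to $n\to\infty$ with $Q$ fixed. They are uniform in $F$, $B$ and $\varepsilon$.

Let $\mathcal K=\mathbb E\,\mathrm{KL}(P\|\mathrm{Unif})$ for the optimizer $P$ of (2.1). Uniform indices would give an independent pair. Data processing therefore yields
$$\mathrm{KL}(\pi\|\gamma\otimes\nu)\le\mathcal K\le\log B.$$
If $\log B\le\zeta n/2$, take $\beta=0$. Assume from now on that $\log B>\zeta n/2$.

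*Choice of $\beta$.* Define
$$\Lambda(\beta)=\mathbb E\log I_0(\beta R),\qquad\rho(\beta)=\Lambda'(\beta)=\mathbb E\operatorname{Re}A,\qquad r(\beta)=\beta\rho(\beta)-\Lambda(\beta).$$
Then $r(\beta)$ is the relative entropy of $A$ with respect to the planar Gaussian. It is continuous, vanishes at zero, and is increasing because $\Lambda$ is convex.

By (A.6), $\mathbb E[\Theta^2\mid R]\le C/(\beta R)$. The Gaussian maximum-entropy bound for $\Theta$ then gives $r(\beta)\ge\frac12\log\beta-C$. Define $\beta_B$ and $\beta$ by
$$m\,r(\beta_B)=\log B-\zeta n/2,\qquad\beta=\min(\beta_B,1/\varepsilon).$$
Since $\log B\le(1-\delta)m\log Q+m$, we have $\beta\le CQ^{2-2\delta}$.

Write $\rho$ and $r$ for the values at $\beta$. Under $\pi$ the vector $Z$ is standard Gaussian, so (4.1) gives
$$\mathrm{KL}(\pi\|\pi_\beta)\le\mathcal K-mr+\beta\big(m\rho-\mathbb E_\pi\langle Z,W\rangle\big).\tag{A.9}$$
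We bound the last term by constructing a competitor for (2.1).

*A comparison coupling.* Draw $W_j'$ independently and uniformly on the unit circle, and put $Z_j=W'_jA_j$. Then $Z$ is standard Gaussian. Independently, draw $\xi\sim\mathcal N(0,I_n)$ and $U\sim\nu_U$. Let $W_j$ be the vertex of $\Pi_{F(U)_j}$ nearest to $W_j'$. By Lemma 2, this defines a coupling $\pi'$ of $\gamma$ and $\nu$, with
$$\mathbb E_{\pi'}\langle X,Y\rangle\ge m\rho\cos(\pi/Q)\ge m\rho-7m/Q^2 .$$

The density $f$ of $\pi'$ with respect to $\gamma\otimes\nu$ is a product over planes. Its $j$-th factor is the average of $e^{\beta\langle Z_j,w\rangle}/I_0(\beta|Z_j|)$ over the arc of length $2\pi/Q$ centered at $W_j$.

Under $\pi'$, the logarithms of these factors are i.i.d. They are bounded in absolute value by $2\beta|Z_j|$, and their mean is at most $r$ by convexity of relative entropy. Put $K=e^{mr+\zeta n/4}$. Chebyshev's inequality and the choice of $\beta$ give
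$$\pi'(f>K)=o(1),\qquad K/B\le e^{-\zeta n/4}.$$

*A feasible matrix.* Start from
$$P^0_{kl}=B^{-2}f(X^k,Y^l)\,\mathbf 1\{f(X^k,Y^l)\le K\}.$$
Given $X^k$, the $k$-th row sum multiplied by $B$ has mean at most $1$ and variance at most $K/B$. The same holds for columns.

Scale down the rows whose sums exceed $1/B$, and then do the same for the columns. This removes expected mass at most $2\sqrt{K/B}$. The resulting matrix $P^1\le P^0$ has total mass $1-\chi$, with $\mathbb E\chi=o(1)$.

If $\chi>0$, add the outer product of the row and column deficits, divided by $\chi$. This gives a feasible matrix $P'$. By convexity,
$$\mathrm{KL}(P'\|\mathrm{Unif})\le(1-\chi)\log\frac K{1-\chi}+\chi\log\frac1{\chi^2}\le\log K+2 .$$

Averaged over batches, $P^1$ defines a measure of mass $1-o(1)$ on pairs $(X,Y)$. This measure is dominated both by $\pi'$ and by the coupling induced by $P'$. Under either coupling, $\mathbb E\langle X,Y\rangle^2\le d^2$. By Cauchy–Schwarz, their expected inner products differ by $o(n)$.

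*Optimality.* Comparing $P$ with $P'$ in (2.1) gives
$$\mathbb E_\pi\langle Z,W\rangle+a\,\mathbb E_\pi\langle\xi,U\rangle-\varepsilon\mathcal K\ge m\rho-\frac{7m}{Q^2}-o(n)-\varepsilon\Big(mr+\frac{\zeta n}4+2\Big).$$
Insert this in (A.9), and use $\mathbb E_\pi\langle\xi,U\rangle\le n$ and $\beta\varepsilon\le1$:
$$\mathrm{KL}(\pi\|\pi_\beta)\le(1-\beta\varepsilon)(\mathcal K-mr)+\frac{\zeta n}4+\beta\Big(a+\frac{7L}{Q^2}\Big)n+o(n).$$
If $\beta=1/\varepsilon$, the first term vanishes. Otherwise $\beta=\beta_B$, and it is at most $\zeta n/2$. By (3.1), the third term is at most $CQ^{-2\delta}(12D^2/p+7L)n$. This is at most $\zeta n/8$ for large $Q$. The total is at most $\zeta n$ for large $n$. ∎

**Proof of Theorem 4.** Take $q$ and $L$ from Proposition 5. Compose the generators of Assumption 1 a constant number of times, keep $Ln\log_2q$ output bits, and group them into symbols of $\mathbb Z_q$. By a hybrid argument, the resulting $F$ is $D$-local and $\kappa$-secure for constants $D$ and $\kappa\in(0,1]$. It has circuits of size $O(n)$.

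Put $\zeta=c_1\kappa$ and $p=\min(\zeta,(eD)^{-2})$. Then take $Q$ to be a large constant. Conclusions 1 and 2 follow from Proposition 3.

Let $\pi$ be as in conclusion 3. Take $\beta=0$ for I-FM, and otherwise take $\beta\le CQ^{2-2\delta}$ from Proposition 6. Put
$$s_0=\frac{C_0\sqrt{1+\beta}}{qQ}.$$
For large $Q$ we have $2s_0\le1/4$. We also have $s_0\ge C_0/(qQ)\ge a/\zeta$, since $a$ is proportional to $Q^{-2}$.

Proposition 5 therefore applies to every $s\in[s_0,2s_0]$. Each network of size at most $e^{\zeta n}$ satisfies
$$\mathcal E^\pi(v)\ge\frac{s_0c_0d}{1+\beta}=\frac{c_0C_0\,d}{qQ\sqrt{1+\beta}} .$$
Since $\beta$ is bounded independently of $d$, and $\log N=(L\log Q+\log2)n$, conclusion 3 follows. The final statement is the case $\beta=0$. ∎

### A.4 Sample quality

**Proof of Theorem 7.** By Håstad et al. (1999), there is a polynomial-time map $F:\{\pm1\}^n\to\mathbb Z_2^{10n}$ whose output polynomial-size circuits distinguish from uniform only with advantage $n^{-\omega(1)}$. Use the dataset of Section 3 with
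$$q=2,\quad m=D=10n,\quad Q=n^{18},\quad p=n^{-12},\quad a=1200\,n^{-22}.$$
Conclusion 1 is Proposition 3(a). For conclusion 2, put $\sigma=\sqrt m/Q$ and $t_1=1-s_1$, where $s_1\in[n^{-19},2n^{-19}]$ is a power of two.

*A model that ignores $F$.* Let $Y^\circ=(W^\circ,0)$, with the $W^\circ_j$ independent and uniform on the $2Q$-gon. Write $v^\circ$ for its I-FM velocity and $\mathbb E^\circ$ for expectation along its I-FM path.

In each plane, $v^\circ$ is given by a softmax over $2Q$ points. There is thus a bounded network $\bar v$, of a fixed polynomial size, with $\mathbb E^\circ|\bar v_t-v_t^\circ|^2\le n^{-20}$ for all $t\le t_1$.

Let $S_0$ be the number of extra gates needed to use $\bar v$ before $t_1$ and a given network afterwards. If $v$ is $(S_0,\sigma^2)$-optimal, its I-FM losses satisfy
$$\int_0^{t_1}\big(\mathcal L_t(v)-\mathcal L_t(\bar v)\big)\mathrm dt\le\sigma^2.\tag{A.10}$$

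*The network is close to this model.* Fix $t\le t_1$. Let $\mu$ be the following law. The seed $U$ is uniform, the $W_j$ are independent and uniform on $\Pi_{F(U)_j}$, the pair $(Z,\xi)\sim\gamma$ is independent of these, and $X_t=(tW+sZ,s\xi)$. Put
$$\Delta=v_t(X_t)-\bar v_t(X_t),\qquad M=(W-Z,-\xi),\qquad G=|\Delta|^2-2\langle\Delta,M-\bar v_t(X_t)\rangle .$$

With $b=ta/s$, the true law of $(Y,X_t)$ has density
$$1+g=2^n\nu_U(U)\,e^{b\langle\xi,U\rangle-b^2n/2}$$
with respect to $\mu$. In these variables, the true regression target is $M+(0,aU/s)$.

Let $\chi_t=pn+a\sqrt n/s$, which is $o(1)$. Lemma 2 and the Gaussian moment formula give $\|g\|_{L^4(\mu)}\le C\chi_t$. Also $|G|\le|\Delta|(4d+2|M|)$. By Hölder's inequality,
$$\begin{aligned}\mathcal L_t(v)-\mathcal L_t(\bar v)&=\mathbb E_\mu\big[(1+g)\big(G-2\langle\Delta,(0,aU/s)\rangle\big)\big]\\&\ge\mathbb E_\mu G-Cd\chi_t\big(\mathbb E_\mu|\Delta|^2\big)^{1/2}\\&\ge\mathbb E_\mu\big[G-\tfrac14|\Delta|^2\big]-Cd^2\chi_t^2 .\end{aligned}$$

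The variable $G-\frac14|\Delta|^2$ depends on $U$ only through the labels $F(U)$. Fix the other random draws, discarding the exponentially unlikely event $|(Z,\xi)|>d$. The variable is then a polynomially bounded function of the labels, computable to any inverse-polynomial accuracy by a polynomial-size circuit. Pseudorandomness lets us replace $\mathbb E_\mu$ by $\mathbb E^\circ$ at a cost of at most $n^{-20}$, uniformly in $t$.

Under $\mathbb E^\circ$, the conditional mean of $M$ given $X_t$ is $v_t^\circ(X_t)$. Hence
$$\mathbb E^\circ\big[G-\tfrac14|\Delta|^2\big]=\mathbb E^\circ\big[\tfrac34|\Delta|^2-2\langle\Delta,v_t^\circ-\bar v_t\rangle\big]\ge\tfrac12\mathbb E^\circ|\Delta|^2-4n^{-20}.$$
Moreover,
$$\int_0^{t_1}d^2\chi_t^2\,\mathrm dt\le2d^2\big(p^2n^2+a^2n/s_1\big)=O(n^{-20}).$$
Combining these estimates with (A.10) yields
$$\int_0^{t_1}\mathbb E^\circ|v_t-v_t^\circ|^2\,\mathrm dt=O(n^{-20}).$$

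*The sampler.* Run (5.1) on $[0,t_1]$, once with $v^\circ$ and once with $v$. Both drifts grow at most linearly, and the noise is nondegenerate. By Girsanov's theorem, the relative entropy of the first path law with respect to the second is
$$\int_0^{t_1}\frac{(1+t)^2}{4(1-t)}\,\mathbb E^\circ|v_t-v^\circ_t|^2\,\mathrm dt=O(n^{-20}/s_1)=o(1).$$
By Pinsker's inequality, we can couple $\widehat X_{t_1}$ to equal $t_1Y^\circ+s_1X$ with probability $1-o(1)$.

After $t_1$, we have $|v|\le d$, and the remaining noise has variance at most $s_1^2$ per coordinate. With probability $1-o(1)$, it follows that
$$|\widehat X_1-Y^\circ|=O(ds_1)=O(1/Q)=o(\sigma).$$

Finally, the labels of $Y^\circ$ are uniform. Except with probability $2^ne^{-m/8}=o(1)$, they differ from every $F(u)$ in at least $m/4$ places. Vertices with different labels are at least $2/Q$ apart. Thus $Y^\circ$ is at distance at least $\sqrt m/Q=\sigma$ from $\mathcal D$, and $\widehat X_1$ is at distance at least $\sigma/2$, with probability $1-o(1)$. ∎
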